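\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem*{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{lemm}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\Large Small Perception Errors Select Linear Hierarchies in Anti-Coordination Games with Gaussian Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which conventions survive when the players of an anti-coordination game perceive each other with error. Individuals differ in finitely many characteristics that do not affect the payoffs of the game. Characteristics and errors are Gaussian, and one linear index is more visible than all others. Strategies are unrestricted, and the criterion is continuous stability. At every noise level, a stable strategy responds only to relative position. With one characteristic, exactly two strategies are stable: a linear hierarchy and its reverse. With several characteristics and a small noise level $\sigma$, every stable strategy lies within $O(\sigma^{1/16})$ of one of the two hierarchies based on the most visible index. In the limit, rank-dependent utility is therefore a necessary consequence of stability.
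\end{abstract}

\newpage

\section{Introduction}

Economic models of status usually make three assumptions at once. People care about their position relative to others, all such comparisons are summarised by a single rank, and this rank is based on something conspicuous.%
\footnote{See \citet{robson92} and \citet{ray12} for rank-dependent utility. The role of visibility goes back to \citet{veblen}, and \citet{heffetz} provides evidence for it. \citet{cole} and \citet{samuelson} derive relative concerns from non-market allocation and from information, respectively.}
\citet{staab} proposes an evolutionary origin for such preferences. Individuals have to settle who leads and who defers, and they gamble over consumption to create differences that can decide the matter. If the richer individual leads, expected fitness is a function of consumption and consumption rank.

The difficulty is that nothing requires the rule to take this form. An arbitrary asymmetry can settle a contest \citep{msp}. Accordingly, every rule that gives opposite roles to distinct individuals is neutrally stable in Staab's stage game (Lemma 2 there), however irregular or cyclic it is. With finitely many cheap labels, \citet{herold} similarly find egalitarian conventions alongside hierarchical ones. Coordination can thus sustain status, but these results do not say why it should produce status. \citet{staab} closes by suggesting a study of richer messages and coarse perception. It is shown here that these two features lead to an answer.

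In the model below, individuals differ in $n$ characteristics, such as their log consumption of several goods. These have no effect on the payoffs of the interaction. Each player knows her own characteristics and observes her opponent's with a private error of size $\sigma$. Characteristics and errors are Gaussian, and the distribution of characteristics is taken as given. We assume, as is true generically, that a single linear index has the highest signal-to-noise ratio. A strategy is any measurable function of what a player knows. We use continuous stability, which asks a strategy to hold its own against nearby strategies in an evenly mixed population.

All three features of status then follow. At every noise level, a stable strategy depends only on the difference between a player's own characteristics and her standardised perception of her opponent's (Proposition~\ref{prop:relative}). If $n=1$, there are exactly two stable strategies at every noise level, a linear hierarchy and its reverse (Proposition~\ref{prop:one}). The main result covers every $n$. For small $\sigma$, \emph{every} stable strategy agrees with one of the two hierarchies based on the most visible index, except with probability $O(\sigma^{1/16})$. Moreover, these hierarchies are the only strategies that are stable on a neighbourhood of that size (Theorem~\ref{thm:main}). Expected fitness consequently approaches the rank-dependent form used by \citet{staab} (Proposition~\ref{prop:status}).

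That small private errors can select among equilibria is familiar from \citet{carlsson}. Here the errors leave many equilibria in place, including cyclic ones, and it is stability that removes them. \citet{parker} study mistakes in the assessment of two given roles, whereas the present question is which asymmetry comes to define the roles. \citet{cebra} obtain transitivity among similar competitors from a given smooth performance function. In our setting the rule that determines the winner is itself what evolves.

Mathematically, stable strategies are local minimisers of a Gaussian noise stability functional. The global minimisers follow from \citet{borell85} and \citet{mossel}. The closest results on local optima are those of \citet{heilman21} for positive correlation and \citet[Section 9]{heilman22} for negative correlation, which build on \citet{mcgonagle} and \citet{tarter}. The latter result concerns two sets that can be varied separately, and both rely on translations to destabilise them. In a single population both players use the same set, and a translation in a negatively correlated direction no longer destabilises it. Translations still give Proposition~\ref{prop:relative}, but Proposition~\ref{prop:one} and Theorem~\ref{thm:main} need other arguments.

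Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} first shows that the two hierarchies are stable, then turns to the elimination of other conventions and to the implied preferences. Section~\ref{sec:discuss} discusses the assumptions and what remains open. Proofs are collected in Appendix~\ref{app:proofs}.

\section{The Model}\label{sec:model}

There is a continuum of individuals, who are matched at random in pairs. Each has a vector of \textit{characteristics} $X\in\R^n$. Its entries may be the log outcomes of consumption gambles, or labels of no intrinsic value. Fitness is $u(X)+w$, where $u$ is an integrable function and $w$ is the payoff from the match. A prime marks a variable that belongs to the opponent.

\begin{assume}\label{ass:gauss}
$X$ and $X'$ are independent draws from a Gaussian distribution with positive definite covariance $\Omega$. A player observes $X$ exactly and $X'$ with an additive $N(0,\sigma^2\Gamma)$ error, where $\sigma>0$ and $\Gamma$ is positive definite. The two errors are independent of each other and of $(X,X')$.
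\end{assume}

The \textit{visibility} of a linear index $\alpha\cdot X$ is the ratio $\alpha^{\top}\Omega\alpha/\alpha^{\top}\Gamma\alpha$.

\begin{assume}\label{ass:visible}
The most visible index is unique up to scale.
\end{assume}

This is automatic for $n=1$ and holds for generic $(\Omega,\Gamma)$ otherwise. Both assumptions are maintained throughout. After an affine change of coordinates, $X$ is standard normal and $\Gamma=\diag(\theta_1,\dots,\theta_n)$ with $\theta_1<\theta_2\le\dots\le\theta_n$. The most visible index is then $X_1$. We write $\Phi$ for the standard normal distribution function and $\gamma$ for the standard Gaussian density or measure in any dimension.

\medskip\noindent\textbf{Signals.} Put
\[
\rho_i=(1+\sigma^2\theta_i)^{-1/2},\qquad s_i=(1-\rho_i^2)^{1/2},\qquad R=\diag(\rho_i),\qquad S=\diag(s_i).
\]
Let $Y$ be the player's observation of her opponent multiplied by $R$, so that $Y$ is standard normal. Her information is equivalent to the signal $T=(Z,W)$, where
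\[
Z=(X-Y)/\sqrt2,\qquad W=(X+Y)/\sqrt2 .
\]
We call $Z$ her \textit{relative position} and $W$ the \textit{level} of the match. The signals $T$ and $T'$ are jointly Gaussian, each is standard normal in $\R^{2n}$, and
\begin{equation}\label{eq:cov}
\Cov(Z,Z')=-R,\qquad \Cov(W,W')=R,\qquad \Cov(Z,W')=0 .
\end{equation}

\medskip\noindent\textbf{Stage game.} Each player either leads ($h$) or defers ($d$). The row player's payoffs are
\[
\begin{array}{c|cc}
 & h & d\\ \hline
h & w_1 & w_2\\
d & w_3 & w_4
\end{array}
\qquad\text{with } w_2>w_4 \text{ and } w_3>w_1 .
\]
This includes the anti-coordination games of \citet{staab} and the classical Hawk-Dove game. Let $\kappa=w_2-w_4+w_3-w_1$. Without signals, the symmetric equilibrium plays $h$ with probability $p=(w_2-w_4)/\kappa\in(0,1)$. Put $q=\Phi^{-1}(p)$.

\medskip\noindent\textbf{Strategies.} A strategy is a measurable function $\phi:\R^{2n}\to[0,1]$ that gives the probability of $h$ at each signal. Strategies that agree almost everywhere are identified, and distance is measured by $\|\phi-\tilde\phi\|=\E|\phi(T)-\tilde\phi(T)|$. The expected payoff of $\phi$ in a population with average strategy $\chi$ is
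\[
U(\phi,\chi)=w_4+(w_3-w_4)\,\E\chi(T')+\kappa\,\E\bigl[\phi(T)V_\chi(T)\bigr],
\]
where $V_\chi(T)=p-\E[\chi(T')\mid T]$. Leading is strictly optimal where $V_\chi>0$, and deferring is strictly optimal where $V_\chi<0$.

\medskip\noindent\textbf{Equilibrium \& stability.} With a continuum of signals, a convention can be eroded by small shifts of the boundary between leading and deferring, even if it is a strict equilibrium. Continuous stability \citep{eshel} is the usual way to account for such gradual change. We use the weak form of its formulation as neighbourhood half-superiority \citep{cressman}.

\begin{define}[Stability]
Let $\varepsilon>0$. A strategy $\phi$ is \textbf{$\varepsilon$-stable} if
\[
U\Bigl(\phi,\tfrac12\phi+\tfrac12\tilde\phi\Bigr)\ \ge\ U\Bigl(\tilde\phi,\tfrac12\phi+\tfrac12\tilde\phi\Bigr)
\qquad\text{whenever }\|\tilde\phi-\phi\|\le\varepsilon .
\]
It is \textbf{stable} if it is $\varepsilon$-stable for some $\varepsilon>0$.
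\end{define}

The radius $\varepsilon$ of a stable strategy may be arbitrarily small and may depend on both $\phi$ and $\sigma$.

\section{Results}\label{sec:results}

We begin by expressing stability in terms of miscoordination, which identifies two stable strategies. We then narrow down the alternatives, first to rules based on relative position and then to rankings.

\subsection{Stability \& miscoordination}

Define the \textit{loss} of a strategy as
\[
L(\phi)=\E\bigl[(\phi(T)-p)(\phi(T')-p)\bigr].
\]
Up to a constant, this is the weighted probability of miscoordination, $(1-p)\Pr(h,h)+p\Pr(d,d)$. Its negative is, up to scale, a potential in the sense of \citet{sandholm}.

\begin{lemm}\label{lem:potential}
A strategy $\phi$ is $\varepsilon$-stable if and only if it minimises $L$ among the strategies within distance $\varepsilon$ of it. If $\phi$ is stable, then $V_\phi$ is real analytic and not identically zero, $\phi=\mathbf 1\{V_\phi>0\}$, and $p/(1+p)\le\E\phi(T)\le1/(2-p)$.
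\end{lemm}

Any adjustment process that moves behaviour towards the better action at each signal lowers $L$, because $dL/dt=-2\E[\dot\phi V_\phi]$. The replicator and best-response dynamics are examples. A strategy that attracts a dense set of nearby initial conditions under any one such process is therefore stable.

The natural candidates are the two \textit{hierarchies}
\[
\phi^{+}=\mathbf 1\{Z_1>-c\},\qquad \phi^{-}=\mathbf 1\{Z_1<c\},\qquad c=\frac{q\,s_1}{1+\rho_1}.
\]
Under $\phi^+$ a player leads if she appears to be ahead on the most visible index, up to a margin $c=O(\sigma)$ that reflects the unequal costs of the two kinds of miscoordination. Under $\phi^-$ the order is reversed.

\begin{propos}\label{prop:exist}
For every $\sigma>0$, the hierarchies $\phi^+$ and $\phi^-$ are the only minimisers of $L$. They are $\varepsilon$-stable for every $\varepsilon$, and Lyapunov stable under every dynamic with continuous paths along which $L$ does not increase.
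\end{propos}

This is an application of Borell's inequality, and it does not settle the selection problem. Evolution need not find a global optimum, and there are other equilibria at every noise level. For example, let $n=2$ and $p=1/2$. By \eqref{eq:cov}, the strategy $\phi=\mathbf 1\{Z_1W_2>0\}$ has $\sgn V_\phi=\sgn(Z_1W_2)$. It is the unique best response to itself, and so it is evolutionarily stable in Maynard Smith's sense. Yet it is cyclic. Among individuals with characteristics $(1,-1)$, $(2,2)$ and $(3,-1)$ who perceive each other accurately, the second leads the first, the third leads the second, and the first leads the third. The question is whether a population can be trapped in a convention of this kind.

\subsection{Stability \& relative position}

\begin{propos}\label{prop:relative}
For every $n$ and every $\sigma>0$, a stable strategy is a function of the relative position $Z$ alone.
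\end{propos}

Suppose a convention treats matches between rich individuals differently from matches between poor ones, and shift it slightly along the level $W_j$. A player expects her opponent to perceive a level closer to the mean than she does, so her best response shifts by the larger factor $1/\rho_j$. The disturbance grows.%
\footnote{Translations are used in a similar way to exclude stable patterns in convex domains by \citet{casten} and \citet{matano}.}
A shift in relative position has the opposite effect: greater assertiveness is best met with greater deference, and the disturbance corrects itself. Rules based on $Z$ are therefore harder to eliminate.

\begin{propos}\label{prop:one}
If $n=1$, then for every $\sigma>0$ the stable strategies are exactly $\phi^+$ and $\phi^-$.
\end{propos}

With consumption as the only characteristic, the choice of a norm is thus reduced to the choice of a direction. The proof shows that any system of two or more thresholds, finite or infinite, has an unstable mode.

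\subsection{Stability \& visibility}

With several characteristics, a rule based on relative position can still be cyclic. Majority comparison across three characteristics is an example. A transitive rule can also use any one of many indices. The main result deals with all these possibilities together.

\begin{theo}\label{thm:main}
Let $n\ge1$ and let Assumptions~\ref{ass:gauss} and~\ref{ass:visible} hold. There are constants $C,\sigma_0>0$, depending only on $p$, $\Omega$ and $\Gamma$, such that for all $\sigma<\sigma_0$:
\begin{itemize}
\item[(i)] every stable strategy $\phi$ satisfies $\min\{\|\phi-\phi^+\|,\|\phi-\phi^-\|\}\le C\sigma^{1/16}$;
\item[(ii)] for every $\varepsilon\ge C\sigma^{1/16}$, the $\varepsilon$-stable strategies are exactly $\phi^+$ and $\phi^-$.
\end{itemize}
\end{theo}

The proof uses the same kind of mutant against every convention. The mutant departs from the convention only at signals where she is almost indifferent. There she leads a little more often if she is ahead on the most visible index, and defers a little more often if she is behind. This costs little against residents and improves coordination with other mutants. Two players agree more reliably about this index than about any other, and the Gaussian isoperimetric inequality turns this into a lower bound on the gain. The gain exceeds the cost unless the convention has almost no boundary away from the plane $Z_1=0$.

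No bound on the complexity of the convention is assumed. It may alternate between leading and deferring on the scale of the noise, so that its boundary has area of order $1/\sigma$. The estimates have to be accurate enough to survive integration over such a boundary.

\subsection{Status preferences}

Let $F_\phi(X)$ be the expected fitness of an individual with characteristics $X$ when everybody follows $\phi$. Define
\[
v(X,r)=u(X)+r\,w_2+(1-r)\,w_3 .
\]
This is the utility over consumption and rank that \citet{staab} derives from the hierarchical norm, specialised to additive fitness. It increases in $r$ when leading is the better role.

\begin{propos}\label{prop:status}
There is a constant $C$ such that, for $\sigma<\sigma_0$ and every stable $\phi$, one of the two ranks $r(X)=\Phi(\pm X_1)$ has the following properties. With probability at least $1-C\sigma^{1/16}$, the player of higher rank leads and her opponent defers. Furthermore,
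\[
\E\bigl|F_\phi(X)-v\bigl(X,r(X)\bigr)\bigr|\le C\sigma^{1/16}.
\]
\end{propos}

Consider an individual who is offered a lottery over her own characteristics, with a density of at most $K$ relative to the population distribution. Its fitness value differs from the expectation of $v$ by at most $CK\sigma^{1/16}$. Whichever stable convention prevails, she should therefore evaluate such lotteries approximately as if she cared about rank. In the limit, the most visible index is the only one for which relative position matters.

\section{Discussion}\label{sec:discuss}

\noindent\textbf{Labels \& perception.} Some assumption on the distribution of characteristics is needed. With three equally likely labels, consider the cyclic convention that plays $h$ with probability $p$ when labels coincide. It is a strict local minimum of $L$, and it moves only slightly when rare misperceptions are introduced. The difference is that a convention on a few well-separated labels has no borderline cases between them. With Gaussian characteristics every distinction creates such cases, and they allow the convention to change gradually.

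\medskip\noindent\textbf{Lotteries \& direction.} The results are necessary conditions on the convention once the distribution of characteristics is in place. They apply to log-normal gambles with any covariance that satisfies Assumption~\ref{ass:visible}. They do not determine which gambles are chosen, and they do not cover the bounded distributions that arise in \citet{staab} when all fair lotteries are available. Nor can the direction of the hierarchy be selected here, since the interaction is unchanged when $X$ is replaced by $-X$.

\medskip\noindent\textbf{Open questions.} For $n\ge2$, Theorem~\ref{thm:main} is a small-noise result. It leaves open whether further stable strategies exist within $C\sigma^{1/16}$ of a hierarchy, although their radius of stability would have to be smaller still. We have not proved an exact classification for $n\ge2$ at every noise level, and ties in visibility are not treated. The exponent $1/16$ has not been optimised.

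\appendix

\section{Proofs}\label{app:proofs}

We use the following known results. Surface measure is denoted by $\Ha$, and the Gaussian perimeter of a set is the integral of $\gamma$ over its reduced boundary.

\begin{itemize}
\item[(F1)] Let $N,N'$ be jointly Gaussian standard vectors with $\Cov(N,N')=-\rho I$, where $0<\rho<1$. If $\gamma(A)=\gamma(A')=\Phi(a)$ with $a\in\R$, then $\Pr(N\in A,N'\in A')\ge\Pr(N_1>-a,N_1'>-a)$. Equality requires $A$ and $A'$ to be half-spaces up to null sets (\citealp{borell85}; \citealp[Theorems 1.1 and 1.3]{mossel}).
\item[(F2)] A set of Gaussian measure $\Phi(a)$ has Gaussian perimeter at least $\gamma(a)$ \citep{borell75,sudakov}. The same inequality holds for $\gamma$ conditioned on an open convex set $K$, as this measure is a contraction of $\gamma$ \citep{caffarelli}. In particular, $\min\{\gamma(K\cap A),\gamma(K\setminus A)\}$ is at most a universal constant times the Gaussian perimeter of $A$ inside $K$.
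\item[(F3)] The zero set of a real analytic function $V\not\equiv0$ on $\R^n$ has locally finite surface measure and is an analytic hypersurface outside a closed $\Ha$-null set. Hence $\{V>0\}$ has locally finite perimeter. Up to a null set, its reduced boundary is the part of this hypersurface across which $V$ changes sign \citep[Sections 3.4 and 4.5]{federer}.
\end{itemize}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:potential}}]
Let $\chi=(\phi+\tilde\phi)/2$. Since $(T,T')$ is exchangeable,
\[
U(\phi,\chi)-U(\tilde\phi,\chi)=\tfrac{\kappa}{2}\bigl(L(\tilde\phi)-L(\phi)\bigr).
\]
This proves the first claim. For any perturbation $D$ we also have
\begin{equation}\label{eq:expand}
L(\phi+D)-L(\phi)=-2\E[D(T)V_\phi(T)]+\E[D(T)D(T')].
\end{equation}
Let $\phi$ be stable. Taking $D=\lambda(\mathbf 1\{V_\phi>0\}-\phi)$ with $\lambda\downarrow0$ shows that $\phi=1$ where $V_\phi>0$ and $\phi=0$ where $V_\phi<0$. Up to an invertible linear change of variable, $V_\phi$ is a Gaussian convolution of $p-\phi$. It is therefore analytic, and it vanishes identically only if $\phi\equiv p$. That strategy is not stable, because $L(p+\lambda\sgn Z_1)<0=L(p)$ for small $\lambda\neq0$. So $\{V_\phi=0\}$ is a null set.

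Finally, let $m=\E\phi(T)$. From $\E[\phi V_\phi]\ge0$ we get $pm\ge\E[\phi(T)\phi(T')]\ge2m-1$. From $\E[(1-\phi)V_\phi]\le0$ we get $p(1-m)\le m$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exist}}]
Append to each signal an independent standard normal variable that carries out the player's randomisation. The extended signals $\bar T,\bar T'$ have cross-covariance $J=\diag(-R,R,0)$, and a strategy becomes a set $A\subset\R^{2n+1}$ on which $h$ is played. Let $N=(N^a,N^b)$ and $N'=(N'^a,N'^b)$ be as in (F1), in twice this dimension and with $\rho=\rho_1$. With $D=-J/\rho_1$, the pair
\[
\bigl(N^a,\ DN'^a+(I-D^2)^{1/2}N'^b\bigr)
\]
has the law of $(\bar T,\bar T')$. If $\gamma(A)=\Phi(a)$, then (F1) gives $L(\phi)\ge L(\mathbf 1\{Z_1>-a\})$. Equality requires $A=\{e\cdot\bar T>-a\}$ for a unit vector $e$. A bivariate normal orthant probability increases strictly with the correlation, so equality further requires $e^\top Je=-\rho_1$. By Assumption~\ref{ass:visible}, this means $e\cdot\bar T=\pm Z_1$. Next,
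\[
\frac{d}{da}L(\mathbf 1\{Z_1>-a\})=2\gamma(a)\Bigl[\Phi\bigl((1+\rho_1)a/s_1\bigr)-p\Bigr].
\]
The unique minimum over $a\in[-\infty,\infty]$ is thus at $a=c$. This identifies the minimisers, and Lemma~\ref{lem:potential} gives their $\varepsilon$-stability.

Any minimising sequence has a subsequence that converges weakly in $L^2(\gamma)$. The operator $f\mapsto\E[f(T')\mid T]$ is compact, so the limit minimises $L$. The limit takes only the values $0$ and $1$, so the convergence holds in $\|\cdot\|$. Hence $L$ is bounded away from its minimum outside any neighbourhood of $\{\phi^+,\phi^-\}$. Lyapunov stability follows from the continuity of $L$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:relative}}]
Let $\phi$ be stable. Fix $j$, let $e\in\R^{2n}$ be the unit vector of the coordinate $W_j$, and write $\rho=\rho_j$, $V=V_\phi$ and $f=\phi-p$. The function
\[
\Lambda(a,b)=\E\bigl[f(T+ae)f(T'+be)\bigr]
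\]
is entire and symmetric. By \eqref{eq:cov}, $\E[f(T'+\rho te)\mid T]=-V(T+te)$. Since $\phi=\mathbf 1\{V>0\}$, it follows that
\[
J(\lambda,t):=\Lambda(t+\lambda,\rho t)-\Lambda(t,\rho t)=\int|\phi(y+\lambda e)-\phi(y)|\,|V(y)|\,\gamma(y-te)\,dy .
\]
Suppose $\phi$ depends on $W_j$. Then $J\not\equiv0$, and $J(\lambda,t)=\lambda^mG(\lambda,t)$ for some $m\ge1$ and some analytic $G$ with $G(0,\cdot)\not\equiv0$. The identity $\gamma(y-te)^2=e^{t^2}\gamma(y)\gamma(y-2te)$ and the Cauchy--Schwarz inequality give $J(\lambda,t)^2\le e^{t^2}J(\lambda,0)J(\lambda,2t)$. Therefore
\[
G(0,t)^2\le e^{t^2}G(0,0)\,G(0,2t),
\]
and $G_0:=G(0,0)\neq0$. Because $J\ge0$, the order $m$ is even and $G_0>0$.

Now $\Lambda(a,b)=\Lambda(b/\rho,b)+J(a-b/\rho,\,b/\rho)$, and the first term depends only on $b$. The Taylor coefficients of $a^{m-1}b$ and $ab^{m-1}$ in $\Lambda$ are thus $-mG_0/\rho$ and $-mG_0/\rho^{m-1}$. Symmetry forces $m=2$. At the origin, again by symmetry, the first derivatives of $\Lambda$ vanish, $\Lambda_{aa}=\Lambda_{bb}=2G_0$ and $\Lambda_{ab}=-2G_0/\rho$. Hence
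\[
L\bigl(\phi(\cdot+\lambda e)\bigr)=\Lambda(\lambda,\lambda)=L(\phi)-2G_0(1/\rho-1)\lambda^2+o(\lambda^2).
\]
The translates converge to $\phi$ as $\lambda\to0$, which contradicts stability.
\end{proof}

\noindent\textbf{The boundary of a convention.} From now on $\phi$ is stable. By Proposition~\ref{prop:relative}, $\phi$ and $V=V_\phi$ can be regarded as functions of the rescaled relative position $x=S^{-1}z$. Its density is $\pi(x)=\det(S)\gamma(Sx)$. Given $x$, the opponent's rescaled position is $x'=-Rx+\xi$, with $\xi$ standard normal. The joint density $\pi(x)\gamma(x'+Rx)$ is symmetric. With $A=\{V>0\}$,
\begin{equation}\label{eq:V}
V(x)=p-\gamma(A+Rx),\qquad \nabla V(x)=R\int_{A+Rx}\xi\,\gamma(\xi)\,d\xi .
\end{equation}
Let $\Sigma$ be the hypersurface across which $V$ changes sign, as in (F3). Let $\nu$ be its unit normal pointing into $A$, and let $d\mu=\pi\,d\Ha$ on $\Sigma$. On $\Sigma$ we have $\nabla V=a\nu$, where $0\le a\le1$ by \eqref{eq:V}. We allow $a$ to vanish.

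\begin{lemm}\label{lem:second}
For every bounded Borel function $g$ on $\Sigma$ with bounded support,
\[
Q(g):=\int_\Sigma g(x)\Bigl[a(x)g(x)+\int_\Sigma g(x')\gamma(x'+Rx)\,d\Ha(x')\Bigr]d\mu(x)\ \ge\ 0 .
\]
\end{lemm}

\begin{proof}
First let $g$ be smooth with compact support in $\Sigma$. Move each $x\in\Sigma$ to $x-\lambda g(x)\nu(x)$, and let $D$ be the resulting change in $\mathbf 1_A$. In normal coordinates,
\[
-2\E[DV]=2\E[|D||V|]=\lambda^2\int ag^2\,d\mu+o(\lambda^2),
\]
while $\lambda^{-1}D\,dx$ converges weakly to $g\,d\Ha$. By \eqref{eq:expand}, the loss changes by $\lambda^2Q(g)+o(\lambda^2)$, so $Q(g)\ge0$. The general case follows by approximation in $L^2(\Ha)$, since $\Sigma$ has finite measure in every ball.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:one}}]
Write $\rho=\rho_1$. The set $\Sigma$ is discrete, and it is non-empty by Lemma~\ref{lem:potential}. List its points $x_i$ in increasing order, so that the normals $\nu_i=\pm1$ alternate. Put $\alpha_i=\pi(x_i)a(x_i)$ and
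\[
K_{ij}=\pi(x_i)\gamma(x_j+\rho x_i)=\text{const}\cdot\exp\bigl(-\tfrac12x_i^2-\tfrac12x_j^2-\rho x_ix_j\bigr).
\]
Every $2\times2$ minor of $K$ with increasing rows and columns is strictly negative. The function $V$ is entire with $|V(x)|\le1+e^{|x|^2/2}$ on $\mathbb C$. By Jensen's formula it has $O(r^2)$ zeros in $[-r,r]$, so $\sum_{ij}K_{ij}$ and $\sum_i\alpha_i$ are finite. Equation \eqref{eq:V} gives
\begin{equation}\label{eq:eigen}
\rho\sum_jK_{ij}\nu_j=\alpha_i\nu_i .
\end{equation}
By Lemma~\ref{lem:second}, $K+\diag(\alpha)$ is positive semidefinite on finitely supported vectors.

Suppose $\Sigma$ has at least two points. Then some $\alpha_i$ is positive, since $K$ has a negative principal minor. Let $I_\pm=\{i:\nu_i=\pm1\}$, and put
\[
\beta=\sum_{i\in I_+,\,j\in I_-}K_{ij}>0,\qquad \beta_\pm=(1/\rho-1)\sum_{i\in I_\pm}\alpha_i\ge0 .
\]
By \eqref{eq:eigen}, the form $K-\diag(\alpha)$ on the span of the indicators of $I_+$ and $I_-$ has the matrix
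\[
\begin{pmatrix}\beta+\beta_+&\beta\\ \beta&\beta+\beta_-\end{pmatrix},
\]
which is positive definite. It remains so if we restrict to a large finite set of indices and replace $\alpha_i$ by $\tilde\alpha_i=\alpha_i+\epsilon$ for a small $\epsilon>0$. The finite symmetric matrix $N_{ij}=K_{ij}/\sqrt{\tilde\alpha_i\tilde\alpha_j}$ then has top eigenvalues $\lambda_1\ge\lambda_2>1$. All its eigenvalues are at least $-1$.

We conclude with the compound matrix argument of \citet{gantmacher}. The matrix of $2\times2$ minors of $N$, multiplied by $-1$, has positive entries and eigenvalues $-\lambda_i\lambda_j$ for $i<j$. By Perron's theorem its spectral radius is an eigenvalue, and this radius is at least $\lambda_1\lambda_2>\lambda_1$. But if $-\lambda_i\lambda_j>0$, then one factor lies in $(0,\lambda_1]$ and the other in $[-1,0)$, so $-\lambda_i\lambda_j\le\lambda_1$. This is a contradiction.

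So $\phi=\mathbf 1\{\pm Z>-b\}$ for some $b$. Indifference at the threshold gives $\Phi((1+\rho)b/s_1)=p$, that is, $b=c$. The converse is part of Proposition~\ref{prop:exist}.
\end{proof}

\noindent\textbf{Notation for small noise.} For Theorem~\ref{thm:main} we may now assume $n\ge2$. Write $\rho=\rho_1$ and $s=s_1$, and let $\sigma$ be small. All $s_i$ are comparable to $\sigma$, and $s$ is the smallest. Put
\[
M=\log^2(1/s),\qquad \delta=sM^2,\qquad k=M^{-2}.
\]
The letter $C$ denotes positive constants that depend only on $p$, $n$ and the $\theta_i$. The letter $\eta$ denotes any \textit{negligible} quantity, meaning one that is $O(s^N)$ for every $N$, uniformly in the strategy and the point considered. For example, $e^{-M}$ is negligible, and it remains so after multiplication by fixed powers of $M$ and $1/s$.

The first step bounds the area of the boundary. Let
\[
\Sigma_*=\{x\in\Sigma:\ |x|\ge M,\ |Sx|\le M\}.
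\]

\begin{lemm}\label{lem:area}
For small $\sigma$ and every $x_0\in\Sigma_*$, we have $\Ha(\Sigma\cap B(x_0,1))\le C$. Consequently, $\Ha(\Sigma_*)\le C(M/s)^n$ and $\mu(\Sigma_*)\le C$.
\end{lemm}

\begin{proof}
Fix $r$ with $\gamma(\{|\xi|\ge r\})\le\min\{p,1-p\}/2$. Let $E=\Sigma\cap B(x_0,1)$ and $F=\Sigma\cap B(-Rx_0,r)$. Since $V(x_0)=0$, both $A$ and its complement have volume at least $\min\{p,1-p\}/2$ in $B(-Rx_0,r)$. The relative isoperimetric inequality in a ball gives $\Ha(F)\ge1/C$.

On $E\cup F$ we have $|Sx|^2=|Sx_0|^2+O(sM)$, so $\pi$ is within a factor $2$ of $\pi(x_0)$. For a pair with one point in $E$ and one in $F$, the joint density is at least $\pi(x_0)/C$. For a pair in the same set, $|x'+Rx|\ge M/2$, and $\gamma(x'+Rx)$ is negligible. The two sets are disjoint. Apply Lemma~\ref{lem:second} to $g=\lambda\mathbf 1_E/\Ha(E)-\mathbf 1_F/\Ha(F)$ with $\lambda>0$. This gives
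\[
0\le\frac{Q(g)}{\pi(x_0)}\le\frac{2\lambda^2}{\Ha(E)}+C-\frac{\lambda}{C}+(1+\lambda^2)\eta .
\]
A sufficiently large constant $\lambda$ yields $\Ha(E)\le C$. It follows that every unit cube contains at most area $C$ of $\Sigma_*$. On a cube that meets $\Sigma_*$, the density $\pi$ varies by a bounded factor. Summing over cubes proves the remaining claims.
\end{proof}

The next lemma compares the boundary of a set with that of a half-space.%
\footnote{The shortfall of the barycentre, denoted by $D$ in the proof, is the measure of distance from a half-space used by \citet{eldan}.}
It matters that the errors are linear in $\Delta$. A bound of order $\sqrt\Delta$ would not suffice below.

\begin{lemm}\label{lem:moments}
Let $B\subset\R^n$ have locally finite perimeter and inward normal $\nu_B$. Suppose $\gamma(B)=p$ and $\int_B\xi\,d\gamma=be$, where $b\ge0$ and $|e|=1$. Let $\omega$ be the measure $\gamma\,d\Ha$ on the reduced boundary of $B$ inside $\{|\xi|<M\}$, with total mass $|\omega|$. Put $\Delta=\int(1-\nu_B\cdot e)\,d\omega$. Then
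\begin{gather}
|\omega|=b+\Delta+\eta\ \ge\ \gamma(q)-\eta,\label{eq:m0}\\
\int(\nu_B-e)\,d\omega=-\Delta e+\eta,\qquad \int|\nu_B-e|^2\,d\omega=2\Delta,\label{eq:m1}\\
\Bigl|\int(\xi+qe)\,d\omega\Bigr|\le CM\Delta+\eta,\qquad \int(\xi\cdot e+q)^2\,d\omega\le CM^2\Delta+\eta .\label{eq:m2}
\end{gather}
\end{lemm}

\begin{proof}
For a polynomial $f$ of degree at most $2$ with coefficients bounded by $C$, the divergence theorem on $B\cap\{|\xi|<M\}$ gives
\begin{equation}\label{eq:div}
\int f\nu_B\,d\omega=\int_B(\xi f-\nabla f)\,d\gamma+\eta .
\end{equation}
Taking $f=1$ proves \eqref{eq:m1} and the equality in \eqref{eq:m0}. The inequality is (F2) applied to $B\cap\{|\xi|<M\}$.

Let $\lambda(\xi)=\xi\cdot e+q$ and $H=\{\lambda>0\}$. Then $\gamma(H)=p$ and $\int_H\xi\,d\gamma=\gamma(q)e$. By \eqref{eq:m0},
\[
D:=\int|\mathbf 1_B-\mathbf 1_H|\,|\lambda|\,d\gamma=\int(\mathbf 1_H-\mathbf 1_B)\lambda\,d\gamma=\gamma(q)-b\le\Delta+\eta .
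\]
If $\int_{\partial H}f\gamma\,d\Ha=0$, then \eqref{eq:div} and the divergence theorem on $H$ give
\begin{equation}\label{eq:compare}
\int f\,d\omega=\int f(1-\nu_B\cdot e)\,d\omega+\int(\mathbf 1_B-\mathbf 1_H)\bigl((\lambda-q)f-e\cdot\nabla f\bigr)d\gamma+\eta .
\end{equation}
First take $f=v\cdot(\xi+qe)$ for a unit vector $v$. The first integral on the right is $O(M\Delta)$. In the second, the term $\lambda f$ contributes $O(MD)+\eta$, the term $-qf$ contributes $q(v\cdot e)D$, and the constant $e\cdot\nabla f$ contributes nothing. This is the first bound in \eqref{eq:m2}.

Next take $f=\lambda^2$. On $\{|\xi|<M\}$ we have $f\le CM^2$ and $|(\lambda-q)f-e\cdot\nabla f|\le CM^2|\lambda|$. The right side of \eqref{eq:compare} is thus at most $CM^2(\Delta+D)+\eta$.
\end{proof}

\noindent\textbf{The mutant.} We now choose the function $g$.%
\footnote{A coordinate function is used to destabilise self-shrinking surfaces by \citet{brendle}. \citet{heilman21} combines isoperimetry with a coordinate on which the set does not depend. No such spare coordinate is available here, which is the reason for Lemma~\ref{lem:moments}, the correction $c\nu_1$ and the shape of $\psi$.}
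For $t\in\R$ let
\[
\ell(t)=\delta\log\bigl(1+e^{t/\delta-M}\bigr),\qquad \psi(t)=k^{-1}\tanh\bigl(k\ell(t)\bigr).
\]
A dot denotes the derivative in $t$. The function $\psi$ satisfies
\begin{equation}\label{eq:psi}
\begin{gathered}
0<\psi\le M^2,\qquad \psi(\delta)=\eta,\qquad 0\le\dot\psi\le\min\{1,\psi/\delta\},\\
\ddot\psi\ge-2k^2\psi,\qquad \psi-t\dot\psi\ge\tfrac23k^2\psi^3-M\delta .
\end{gathered}
\end{equation}
To check this, note that $\ell$ is convex, $0\le\dot\ell\le\min\{1,\ell/\delta\}$ and $\ell\ge(t-M\delta)_+\ge(t-M\delta)\dot\ell$. Then use $\tanh y-y/\cosh^2y\ge\frac23\tanh^3y$ for $y\ge0$, which follows by differentiation.

On $\Sigma$ define
\[
t(x)=sx_1+c\,\nu_1(x),\qquad
g(x)=\sgn(t(x))\,\psi(|t(x)|)\,\mathbf 1\{|t(x)|\ge\delta,\ |Sx|\le M\},
\]
where $\nu_1$ is the first coordinate of $\nu$. Note that $t$ vanishes on the boundary of either hierarchy. Since $|c|\le|q|s$, the inequality $|t|\ge\delta$ implies $|x_1|\ge M^2-|q|$. Hence $g$ vanishes outside $\Sigma_*$. Put
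\[
G(x)=-\sgn(t(x))\Bigl[a(x)g(x)+\int_\Sigma g(x')\gamma(x'+Rx)\,d\Ha(x')\Bigr].
\]
This is the mutant's net gain at $x$. Lemma~\ref{lem:second} says that
\begin{equation}\label{eq:nogain}
\int_\Sigma|g|\,G\,d\mu\le0 .
\end{equation}

\begin{lemm}\label{lem:gain}
Let $\Sigma_0=\{x\in\Sigma:|t(x)|\ge\delta,\ |Sx|\le M-1\}$. For small $\sigma$ and every $x\in\Sigma_0$,
\[
G(x)\ge s^2\bigl(C^{-1}k^2\,\psi(|t(x)|)^3-CM\delta\bigr).
\]
\end{lemm}

\begin{proof}
The model is invariant under reflection of the first coordinate, so assume $t=t(x)\ge\delta$. Also $t\le M$. Unless another argument is shown, $\psi$ and $\dot\psi$ are evaluated at $t$.

\textbf{Step 1: the opponent's boundary.} Let $B=A+Rx$, $e=R^{-1}\nu(x)/|R^{-1}\nu(x)|$ and $\tau=1-e_1^2$. By \eqref{eq:V}, Lemma~\ref{lem:moments} applies to $B$ and $e$, and $a(x)=b|Re|$. Since $R=I+O(s^2)$, we have $|\nu(x)-e|\le Cs^2$. Assumption~\ref{ass:visible} gives $\rho^2-\rho_2^2\ge s^2/C$. As $|Re|^2\le\rho^2-(\rho^2-\rho_2^2)\tau$, it follows that
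\[
\tfrac12\le|Re|\le\rho-s^2\tau/C .
\]
Every $x'=-Rx+\xi\in\Sigma$ with $|\xi|<M$ belongs to $\Sigma_*$. Lemma~\ref{lem:area} and \eqref{eq:m0} therefore give $1/C\le|\omega|\le C$. Using $b=|\omega|-\Delta+\eta$, we obtain
\begin{equation}\label{eq:cost}
a(x)\le\rho|\omega|-s^2\tau/C-\Delta/2+\eta .
\end{equation}

\textbf{Step 2: the opponent's position.} For such an $x'$ write $-t(x')=t+y$. Because $sq=(1+\rho)c$,
\[
y=-(1-\rho)t-s(\xi_1+qe_1)-c\bigl(\nu_1(x')-e_1\bigr)-\rho c\bigl(\nu_1(x)-e_1\bigr).
\]
Here $s^2/2\le1-\rho\le s^2$, and the last term is $O(s^3)$. Splitting $\xi+qe$ into its components along and orthogonal to $e$ shows that $|\xi_1+qe_1|\le|\xi\cdot e+q|+M\sqrt\tau$. Thus $|y|\le CsM$, and \eqref{eq:m1} and \eqref{eq:m2} give
\begin{equation}\label{eq:y}
\begin{split}
\int y\,d\omega&\ge-(1-\rho)t|\omega|-C(sM\Delta+s^3),\\
\int y^2\,d\omega&\le Cs^2M^2(\Delta+\tau+s^2).
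\end{split}
\end{equation}

\textbf{Step 3: the gain.} As $t\ge sM^2$, we have $t+y>0$. Since $\psi(\delta)$ is negligible, $-g(x')\ge\psi(t+y)-\eta$. The points with $|\xi|\ge M$ contribute a negligible amount to $G(x)$, because $|g|\le M^2$ and $\Ha(\Sigma_*)\le C(M/s)^n$. Hence
\[
G(x)\ge\int\psi(t+y)\,d\omega-a(x)\psi-\eta .
\]
By \eqref{eq:psi}, $\psi$ varies by a factor of at most $e^{C/M}\le2$ between $t$ and $t+y$. Taylor's theorem gives $\psi(t+y)\ge\psi+\dot\psi y-2k^2\psi y^2$. Insert \eqref{eq:cost} and \eqref{eq:y}, and use $sM\dot\psi\le\psi/M$, $\dot\psi\le1$ and $k^2M^2\psi\le1$. The result is
\[
G(x)\ge(1-\rho)|\omega|(\psi-t\dot\psi)
+\psi\Delta\Bigl(\frac12-\frac CM\Bigr)
+\psi s^2\tau\Bigl(\frac1C-\frac{C}{M^2}\Bigr)-Cs^3 .
\]
The two middle terms are non-negative for small $\sigma$. The claim follows from the last inequality in \eqref{eq:psi} and $s\le M\delta$.
\end{proof}

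\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\textbf{Part (i).} Where $g\neq0$ outside $\Sigma_0$, we have $|Sx|>M-1$, so $\pi$ is negligible. By Lemma~\ref{lem:area}, these points contribute a negligible amount to \eqref{eq:nogain}. Since $M\delta/k^2=sM^7$, Lemma~\ref{lem:gain} gives
\[
\int_{\Sigma_0}\psi(|t|)^4\,d\mu\le CsM^7\int_{\Sigma_0}\psi(|t|)\,d\mu+\eta .
\]
By Young's inequality and $\mu(\Sigma_0)\le C$,
\begin{equation}\label{eq:fourth}
\int_{\Sigma_0}\psi(|t|)^4\,d\mu\le Cs^{4/3}M^{10}.
\end{equation}

Return to the coordinate $z=Sx$. Put $\beta=s^{1/16}$ and consider the convex sets
\[
K_\pm=\{z:\ \pm z_1>\beta,\ |z|<M-1\}.
\]
If $x\in\Sigma$ and $Sx\in K_\pm$, then $x\in\Sigma_0$ and $\ell(|t|)\ge|t|-M\delta\ge\beta/2$, so that $\psi(|t|)\ge\beta/4$. By \eqref{eq:fourth}, these points have $\mu$-measure at most $Cs^{13/12}M^{10}$. Because $\nabla_z=S^{-1}\nabla_x$, Gaussian perimeter in the coordinate $z$ is at most $\mu/s$. The Gaussian perimeter of $\{\phi=1\}$ inside $K_\pm$ is therefore at most $Cs^{1/12}M^{10}\le C\beta$.

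By (F2), $\phi$ is constant on each of $K_+$ and $K_-$ outside a set of measure $C\beta$. The complement of $K_+\cup K_-$ also has measure at most $C\beta$. So $\phi$ is within $C\beta$ of one of the strategies $0$, $1$, $\mathbf 1\{Z_1>0\}$ and $\mathbf 1\{Z_1<0\}$. For small $\sigma$, the bounds on $\E\phi(T)$ in Lemma~\ref{lem:potential} exclude the first two. The other two are within $|c|\le Cs$ of $\phi^+$ and $\phi^-$.

\textbf{Part (ii).} Let $\phi$ be $\varepsilon$-stable with $\varepsilon\ge C\sigma^{1/16}$. By part (i), one of the hierarchies lies within $\varepsilon$ of $\phi$. Lemma~\ref{lem:potential} gives $L(\phi)\le L(\phi^\pm)$, and Proposition~\ref{prop:exist} shows that $\phi$ is a hierarchy. The same proposition gives the converse.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:status}}]
The standard normal variables $Z_1$ and $(X_1-X_1')/\sqrt2$ have correlation $(1+\rho_1)/2=1-O(\sigma^2)$. Their signs therefore differ with probability $O(\sigma)$. Since $c=O(\sigma)$, Theorem~\ref{thm:main} gives
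\[
\E\bigl|\phi(T)-\mathbf 1\{r(X)>r(X')\}\bigr|\le C\sigma^{1/16}
\]
for one of the two ranks. Applying this to both players proves the first claim. If the player of higher rank always led and her opponent always deferred, expected fitness given $X$ would be $v(X,r(X))$. The stage game payoffs are bounded, so the second claim follows.
\end{proof}

\end{document}
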